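# Super-Resolution is Local: A Fast Algorithm with Pointwise Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a deterministic two-phase algorithm that recovers impulses from their Fourier coefficients up to frequency $f_C$, in time nearly linear in the number of coefficients. Its error at each point is at most a constant times the noise *near that point*. No condition is placed on the size of the noise or on the amplitudes. In one dimension, a separation of $\Lambda/f_C$ suffices for every $\Lambda>1$, and the result extends to clusters. This strengthens a theorem of Eftekhari and Wakin, which needs a logarithmically larger separation and bounds the error in terms of the total noise and the dynamic range.

The result is sharp in two ways. First, for concave increasing $\Omega$, noise at distance $u/f_C$ can be discounted by $e^{-\Omega(u)}$ if and only if $\int_1^\infty\Omega(u)u^{-2}\,du<\infty$. Second, every fixed dimension has a critical separation above which our guarantee holds, and below which every estimator amplifies noise exponentially.

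***AMS Subject Classifications:*** 94A12, 42A15, 65T40

## 1 Introduction

An instrument of limited bandwidth spreads each point source over its whole field of view, and super-resolution tries to undo this spreading. We ask whether trouble in one part of the field, such as a burst of noise or an unresolvable crowd of sources, must spoil the estimate everywhere else.

In the basic problem, an unknown signal $x=\sum_{i=1}^K\alpha[i]\delta_{\tau[i]}$ lives on the circle $[0,1)$. We observe the Fourier coefficients of $x+n$ at frequencies $|l|\le f_C$, where $n$ is noise. Eftekhari and Wakin [1] proposed to filter the data, pick peaks greedily, and refine them by Newton's method. Write $\mathrm{dyn}=\max_i|\alpha[i]|/\min_i|\alpha[i]|$. Their main theorem bounds the position error by

$$O(1)\cdot\min\left(\mathrm{dyn}^2\,\frac{\|n\|_{L_2}}{\|\alpha\|_2},\ \frac{\log f_C}{f_C}\right).\tag{1}$$

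It requires a separation of order $\log f_C/f_C$ and $\|n\|_{L_2}\lesssim\|\alpha\|_\infty/\mathrm{dyn}^2$. It is asymptotic for a fixed signal, and it assumes kernel properties that are left as a conjecture.

Suppose only that the separation is at least $\Lambda/f_C$ for a fixed $\Lambda>1$. A special case of our result is that, up to a numerical tolerance,

$$\operatorname{dist}(\tilde\tau[i],\tau[i])\le\frac{C\,\nu(\tau[i])}{f_C\,|\alpha[i]|},\qquad \nu(t)=\int_0^1e^{-\sqrt{f_C\operatorname{dist}(s,t)}}\,|n(s)|\,ds,\tag{2}$$

for every impulse with $|\alpha[i]|>C\nu(\tau[i])$. The constant $C$ depends only on $\Lambda$. The other impulses may be enormous or buried in noise, and $K$ may be proportional to $f_C$.

### 1.1 Our Approach

We cover the domain with smooth windows of width about $L/f_C$, where $L$ is a constant. Multiplying the signal by a window changes amplitudes but not positions. Each windowed piece is therefore a super-resolution problem of constant size.

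The data determine the Fourier coefficients of a piece up to two errors: the nearby noise, and a leakage from the signal of relative size $e^{-cL}$. To make the leakage negligible in one pass, $L$ would have to grow. Instead, we subtract the leakage of the current estimate and repeat. If the small problem amplifies errors by much less than $e^{cL}$, this iteration contracts. It also contracts in weighted norms centered at any point, which gives locality. A greedy search then reads off the impulses.

### 1.2 Organization

Section 2 sets up the problem in any dimension. Sections 3 and 4 present the two phases and their guarantees, Theorems 3 and 5. Section 5 discusses earlier work, and Section 6 proves the theorems. The appendices contain the kernel estimates and the proofs of sharpness.

### 1.3 Contributions

The logarithm in the separation, and the rate in (1), have already been improved by other methods (Section 5). To our knowledge, the following are new.

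- **Locality.** We obtain a pointwise error bound that is linear in the noise at every noise level. We also determine which rates of spatial decay are possible (Theorem 3 and Proposition 4).
- **Speed.** The bound is attained in nearly linear time at every separation above the information-theoretic limit, in every fixed dimension.
- **A phase transition in every dimension.** Except possibly at a single critical separation, the best achievable noise amplification is either bounded or at least exponential in $f_C$ (Proposition 1 and Theorem 3).

We identify the critical separation in one dimension and only bound it in higher dimensions. Our constants are large, and we make no claim of practical speed. Our algorithm differs from that of [1], so the conjecture on prolate kernels made there is not addressed.

## 2 Problem Setup

Fix a dimension $d\ge1$. From now on, lengths are measured in units of $1/f_C$. For an integer $f\ge3$, let $\mathbb T_f=\mathbb R^d/f\mathbb Z^d$, with Euclidean wraparound distance $\operatorname{dist}$. A complex measure $u$ on $\mathbb T_f$ has Fourier coefficients $\hat u[l]=\int e^{-2\pi\mathrm i\,l\cdot s/f}\,du(s)$.

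The signal is $x=\sum_{i=1}^K\alpha[i]\delta_{\tau[i]}$ on $\mathbb T_{f_C}$, with complex amplitudes. The noise $n$ is any finite complex measure. We observe

$$\hat y[l]=\hat x[l]+\hat n[l],\qquad l\in\mathbb Z^d,\ |l|\le f_C.\tag{3}$$

Let $D$ be the sum of the total variation norms of $x$ and $n$.

We call a measure **$(r,\Lambda)$-regular** if it is a sum of $r$ atomic measures, each with its atoms at mutual distances at least $\Lambda$. This is the Rayleigh regularity of [8, 22]. For $r=1$ it is the usual separation condition. For larger $r$ it allows arbitrarily tight clusters of up to $r$ impulses.

Set $q=2r-1$. We measure errors near a point $t$ by

$$\|u\|_t=\sup\left\{\left|\int\phi\,du\right|:\ \operatorname{supp}\phi\subset B(t,1),\ \|\phi\|_{C^q}\le1\right\}.$$

For $r=1$, this is a local version of the bounded Lipschitz distance.

A **profile** is a continuous, concave, nondecreasing function $\Omega$ on $[0,\infty)$ with $\Omega(0)=0$. It is **admissible** if $\int_1^\infty\Omega(u)u^{-2}\,du<\infty$. Examples are $\sqrt u$ and $\int_0^u\log^{-2}(e+v)\,dv$, which grows like $u/\log^2u$. The **local noise level** is

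$$\nu(t)=\int e^{-\Omega(\operatorname{dist}(s,t))}\,d|n|(s).$$

Profiles are subadditive, so

$$\nu(t')\le e^{\Omega(\operatorname{dist}(t,t'))}\,\nu(t).\tag{4}$$

Finally, let $A_f(\Lambda)$ be the least constant such that

$$\|x-x'\|_t\le A_f(\Lambda)\max_{|l|\le f}|\hat x[l]-\hat x'[l]|\tag{5}$$

for all $t$ and all $(r,\Lambda)$-regular $x,x'$ on $\mathbb T_f$. If there is no such constant, set $A_f(\Lambda)=\infty$. The **resolution limit** is

$$\Lambda_*=\Lambda_*(d,r)=\inf\Big\{\Lambda>0:\ \liminf_{f\to\infty}f^{-1}\log A_f(\Lambda)\le0\Big\}.$$

The next result is proved in Appendix B.

**Proposition 1. [Resolution limit]** *Let $\mu_d^2$ be the first Dirichlet eigenvalue of the unit ball in $\mathbb R^d$. Then*

$$r\le\Lambda_*\le 2r\mu_d/\pi.$$

*In particular, $\Lambda_*=r$ when $d=1$. If $\Lambda<\Lambda_*$, there is $c>0$ such that the following holds for all large $f_C$. Every estimator $\tilde x$ has $\sup_t\|\tilde x-x\|_t\ge1/2$ for some $(r,\Lambda)$-regular $x$ and some noise of total variation at most $e^{-cf_C}$.*

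### 2.1 Notation

The Euclidean and maximum norms are $|\cdot|$ and $|\cdot|_\infty$, and $B(t,\rho)$ is a closed ball. The norm $\|\phi\|_{C^q}$ is the largest supremum of a partial derivative of order at most $q$. We write $\operatorname{sinc}u=\sin(u)/u$, and $\hat\phi(\xi)=\int\phi(s)e^{-2\pi\mathrm i\xi\cdot s}ds$ for functions on $\mathbb R^d$. Measures on the torus are identified with periodic measures on $\mathbb R^d$.

Constants $c,C,C_1,\dots$, and those in $O(\cdot)$, depend only on $d,r,\Lambda,\Omega$. They never depend on $f_C$, $x$, $n$ or the tolerance. Running times count operations on real numbers. Evaluating an elementary function, or finding the real roots of a polynomial of bounded degree, costs $O(1)$. As in [1], the Fourier coefficients of the kernel, which do not depend on the data, are supplied to the algorithm.

## 3 Phase I: Local Optimization

Fix $\Lambda>\Lambda_*$ and an admissible profile $\Omega$. Choose $\Lambda_0<\Lambda$ with $\liminf_f f^{-1}\log A_f(\Lambda_0)\le0$, and set

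$$\Lambda_1=\frac{\Lambda_0+\Lambda}2,\qquad\beta=\frac{\Lambda_0}{\Lambda_1}<1,\qquad\gamma=\frac{1-\beta}4.$$

The algorithm reduces the problem to many instances with a fixed cut-off $f_0$.

**Criterion 2.** *The integer $f_0$ satisfies $f_0\ge5d(q+d+2)/\gamma$ and*

$$C_0\,f_0^{2d}\,A_{f_0}(\Lambda_0)\,e^{-\gamma f_0/(5d)}\le\tfrac12.$$

*The constant $C_0$ is specified in Section 6.1 and does not depend on $f_0$.*

Such an $f_0$ exists by the choice of $\Lambda_0$. Fix one. For $f_C\ge f_0$, put

$$M=\lceil4f_C/f_0\rceil,\qquad L=f_C/M\in[f_0/5,f_0/4],\qquad m=\lfloor\gamma L/d\rfloor\ge q+d+2.$$

**Windows.** Let $\chi$ be the indicator of $[-L/2,L/2]^d$, convolved $m$ times with the uniform probability density on $[-L/(2m),L/(2m)]^d$. The splines $\chi_j=\chi(\cdot-Lj)$, $j\in\mathbb Z^d$, are nonnegative and sum to one. Each is supported in $W_j=Lj+[-L,L]^d$. For $k\in\mathbb Z^d$ with $|k|\le f_0$, define

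$$E_{j,k}(s)=e^{-2\pi\mathrm i\,\beta k\cdot(s-Lj)/f_0},\qquad\phi_{j,k}=\chi_jE_{j,k}.$$

**Kernel.** Put $\Omega_1(u)=2d\,\Omega(u)+\sqrt u$ and $b_p=\lceil\Omega_1(2^{p+1})\rceil$. By admissibility, there is $p_0$ with $\sum_{p\ge p_0}2^{-p}b_p\le\gamma/d$. Let $g_0$ be the inverse Fourier transform of the indicator of $B(0,1-\gamma)$, and set

$$g(s)=g_0(s)\prod_{a=1}^d\Big[\operatorname{sinc}(e\,s_a/L)^m\prod_{p\ge p_0}\operatorname{sinc}(e\,2^{-p}s_a)^{b_p}\Big].\tag{6}$$

**Local models.** Cut $W_j$ into $O(1)$ congruent closed cubes, called tiles, of diameter at most $(\Lambda-\Lambda_1)/2$. Call a family of tiles *sparse* if any two of its members are at distance at least $\Lambda_1$. Let $\mathcal Y_j$ be the set of sums of $r$ measures, each consisting of one atom in every tile of some sparse family. Zero amplitudes are allowed.

Then $\mathcal Y_j$ contains every $(r,\Lambda)$-regular measure on $W_j$, and every member of $\mathcal Y_j$ is $(r,\Lambda_1)$-regular.

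---

**Algorithm I (local optimization)**

**Input:** The data $\hat y$ and a tolerance $\eta\in(0,1/2]$.

**Output:** An atomic measure $\tilde x$ on $\mathbb T_{f_C}$.

1. Set $x_j=0$ for $j\in\{0,\dots,M-1\}^d$. Throughout, $\tilde x$ is the periodic extension of $\sum_jx_j$.
2. Repeat $\lceil C\log(1/\eta)\rceil$ times:

   (a) For all $j$ and $k$, compute
   $$z_j[k]=\int\phi_{j,k}\,d\tilde x+\frac1{f_C^d}\sum_{|l|\le f_C}\hat g(l/f_C)\,\hat\phi_{j,k}(-l/f_C)\,\big(\hat y[l]-\hat{\tilde x}[l]\big).$$

   (b) For all $j$, replace $x_j$ by an approximate minimizer over $u\in\mathcal Y_j$ of
   $$\max_{|k|\le f_0}\Big|z_j[k]-\int E_{j,k}\,du\Big|.$$
3. Return $\tilde x$.

---

The accuracy needed in Step 2 is specified in Section 6.1, where we prove our main result.

**Theorem 3. [Performance of Algorithm I]** *Fix $d,r\ge1$, $\Lambda>\Lambda_*(d,r)$ and an admissible profile $\Omega$. Let $f_C\ge f_0$. Algorithm I uses $O(f_C^d\log^{d+2}(f_C/\eta))$ operations, and its output has $O(1)$ atoms in each unit ball. For every $(r,\Lambda)$-regular $x$ and every noise $n$ satisfying (3),*

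$$\|\tilde x-x\|_t\le C\,\nu(t)+\eta D\qquad\text{for every }t\in\mathbb T_{f_C}.\tag{7}$$

The algorithm is not told $K$, the amplitudes or the noise level. By Proposition 1, the threshold $\Lambda_*$ cannot be lowered. The condition on $\Omega$ cannot be relaxed either, as we prove in Appendix C.

**Proposition 4. [Admissibility is necessary]** *For any profile $\Omega$ and any $f_C\ge4$, there is a measure $n$ that produces the same data as $\delta_0$ and has*

$$\nu(0)\le16\exp\Big(-\frac1{41}\int_1^{f_C/4}\frac{\Omega(u)}{u^2}\,du\Big).$$

*Hence, if $\Omega$ is not admissible, no estimator achieves (7) with $C$ independent of $f_C$ and $\eta$ arbitrarily small. This holds even for signals with at most one impulse.*

## 4 Phase II: Greedy Search

The output of Phase I may represent one impulse by several nearby atoms. Phase II merges them by the pick-and-erase rule of [1].

Assume in addition that the impulses of $x$ are at mutual distances at least $\delta\in(0,1]$. When $r=1$, this holds automatically with $\delta=1$. Put $\rho=\delta/10$. For $a=1,2$, let $\varphi_a$ be a fixed smooth bump, dilated by $\rho$, that takes values in $[0,1]$, equals one on $B(0,a\rho)$, and vanishes outside $B(0,(a+1)\rho)$.

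---

**Algorithm II (greedy search)**

**Input:** The output $\tilde x$ of Algorithm I, and $\delta$.

**Output:** A list of pairs $(\tilde\tau,\tilde\alpha)$.

1. Take the positions of the atoms of $\tilde x$ as candidates. Give a candidate $u$ the score $|\int\varphi_1(s-u)\,d\tilde x(s)|$.
2. While candidates remain:

   (a) Pick a candidate $u$ of highest score, and delete all candidates in $B(u,5\rho)$.

   (b) Set $\tilde\alpha=\int\varphi_2(s-u)\,d\tilde x(s)$.

   (c) If $\tilde\alpha\ne0$, output $(\tilde\tau,\tilde\alpha)$, where $\tilde\tau$ is the projection onto $B(u,2\rho)$ of
   $$u+\operatorname{Re}\Big(\tilde\alpha^{-1}\int(s-u)\,\varphi_2(s-u)\,d\tilde x(s)\Big).$$

---

**Theorem 5. [Performance of Algorithm II]** *In the setting of Theorem 3, let the impulses be $\delta$-separated, and put*

$$\varepsilon(t)=\delta^{1-2r}\,(\nu(t)+\eta D).$$

*There are constants $C_2,C_3$, independent of $\delta$, for which the following holds. Call impulse $i$ visible if $|\alpha[i]|>C_2\,\varepsilon(\tau[i])$. Each visible impulse can be assigned its own output pair so that*

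$$|\tilde\alpha-\alpha[i]|\le C_3\,\varepsilon(\tau[i]),\qquad\operatorname{dist}(\tilde\tau,\tau[i])\le C_3\,\frac{\delta\,\varepsilon(\tau[i])}{|\alpha[i]|}.\tag{8}$$

*Every other output pair has $|\tilde\alpha|\le C_3\,\varepsilon(\tilde\tau)$. Algorithm II uses $O(f_C^d\log f_C)$ operations.*

In particular, suppose that $\min_i|\alpha[i]|>(C_2+2C_3)\max_t\varepsilon(t)$. Discarding the pairs with $|\tilde\alpha|\le C_3\max_t\varepsilon(t)$ then leaves exactly $K$ pairs.

**Remark 6. [Noise-free]** If $n=0$, the error in (7) is at most $\eta D$. The dynamic range affects only the tolerance one should ask for, and so enters the running time polylogarithmically. We omit the term $\eta D$ in the remaining remarks.

**Remark 7. [Comparison with (1)]** Take $d=r=1$ and $\Omega(u)=\sqrt u$, and return to the circle $[0,1)$. Then (8) gives (2). By Cauchy–Schwarz, $\nu(t)\le C\|n\|_{L_2}/\sqrt{f_C}$. Under the noise hypothesis of [1], every impulse is therefore visible once $f_C$ is large. Since $K\le f_C$, its position error is at most

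$$\frac{C\,\|n\|_{L_2}}{f_C^{3/2}\,|\alpha[i]|}\le\frac{C\,\mathrm{dyn}}{f_C}\cdot\frac{\|n\|_{L_2}}{\|\alpha\|_2}.$$

The error of a visible impulse is also $O(1/f_C)$. Thus both terms in (1) improve, the first by a factor of order $f_C\cdot\mathrm{dyn}$.

**Remark 8. [Rates]** For $r=1$, the position bound in (8) is optimal up to a constant. To see this, convolve $\alpha(\delta_{\tau+\theta}-\delta_\tau)$ with a Schwartz function whose transform is one on the unit ball. The result is a noise of total variation $O(|\alpha||\theta|)$ that mimics a shift by $\theta$. For clusters, the factors $\delta^{1-2r}$ and $\delta^{2-2r}$ agree with the minimax exponents in [3].

**Remark 9. [Random noise]** Let the observed $\hat n[l]$ be independent centered Gaussians of variance $\sigma^2$, and let $\Omega(u)=\sqrt u$. The band-limited noise has a Gaussian density with pointwise standard deviation $O(\sigma f_C^{-d/2})$. By the inequalities of Minkowski and Markov, for each $t$ and $p\ge1$,

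$$\nu(t)\le C\sqrt p\,\sigma f_C^{-d/2}\quad\text{with probability at least }1-e^{-p}.$$

For $r=1$, a given impulse well above this level is thus located to within $C\sqrt p\,\sigma/(|\alpha[i]|f_C^{1+d/2})$ on the unit torus. This is the order of the Cramér–Rao bound for a lone impulse, with no logarithmic loss.

**Remark 10. [Model failure]** Any part of the signal that violates regularity can be counted as noise. If it has total variation $D'$ and lies at distance at least $u$ from $t$, it adds at most $CD'e^{-\Omega(u)}$ to (7). The signal therefore needs to be regular only around the point of interest.

## 5 Prior Art

In this section, separations refer to the unit torus.

Candès and Fernandez-Granda [5] proved exact recovery by convex programming at separation $2/f_C$, later reduced to $1.26/f_C$ [13]. Fernandez-Granda [12] obtained a position bound for each impulse that does not involve the other amplitudes. That bound scales with the square root of the total noise. Among greedy methods, Han, Huang, Wang and Zhang [14] showed that a sliding version of orthogonal matching pursuit succeeds at separation $C/f_C$ for any dynamic range.

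Moitra [21] established the phase transition at $1/f_C$ in one dimension, using the matrix pencil method under inverse-polynomial noise. Chen and Moitra [6] studied the planar problem for Airy disks. They gave an efficient algorithm above about $1.53/f_C$ and an exponential lower bound below about $1.15/f_C$. Proposition 1 recovers the first constant. In our model, Theorem 3 shows that bounded amplification and nearly linear time persist down to the true threshold, wherever it lies.

The closest error bounds come from subspace methods. Fannjiang, Li and Liao [9] proved that Gradient-MUSIC is minimax optimal at separation $4/(f_C+1)$, and Fannjiang and Li [10] treated higher dimensions. For ESPRIT, Ding, Epperly, Lin and Zhang [7] obtained the optimal rate under random noise, up to logarithms. Huang and Liu [16] obtained the optimal exponent for separated clusters, with constants that grow with $K$.

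These results bound the error by a global measure of the noise, and the noise must be small relative to the weakest impulse. Theorem 5 has neither restriction. It also contains the $\ell_p$ rates of [9], since $\nu(t)\le Cf_C^{-1/p}\|\hat n\|_{\ell_p}$ for band-limited noise when $d=1$ and $\Omega(u)=\sqrt u$.

Randomized sparse Fourier transforms [19, 23] can be faster than our algorithm when $K$ is small. They choose their own samples and lose logarithmic factors in the separation. Cai, Chen, Shao and Wang [4] need no separation, but locate frequencies only to within $O(K)$ resolution cells.

Several ingredients of our proof are borrowed.

- Splitting a spectrum into windows underlies filter diagonalization [24] and SCAN-MUSIC [11].
- Algorithm I is a nonlinear relative of the additive Schwarz method [25]. Its weighted analysis is modeled on Jaffard's theorem on inverses of localized matrices [18].
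- The infinite product in (6) and the integral condition are Ingham's [17]. Proposition 4 is a quantitative periodic form of the classical converse.
- Cut-offs made by repeated convolution are standard [15].
- Appendix B uses the eigenfunction proof of Ingham's inequality [20] and an example in the style of [21]. It treats the separated subsets one at a time, as Morgenshtern and Candès [22] did for positive sources.

## 6 Theory

### 6.1 Proof of Theorem 3 (Phase I)

We write $C'$ for constants that do not depend on $f_0$. For a compactly supported measure $u$ on $\mathbb R^d$, let

$$\|u\|_*=\sup\Big\{\Big|\int\phi\,du\Big|:\ \|\phi\|_{C^q(\mathbb R^d)}\le1\Big\}.$$

Let $W_j^+=Lj+[-2L,2L]^d$. Multiplying by a cut-off shows that, for $u$ supported in $W_j$,

$$\Big|\int\phi\,du\Big|\le C'\,\|u\|_*\,\|\phi\|_{C^q(W_j^+)}.\tag{9}$$

Define the leakage functions and a weight on $\mathbb Z^d$ by

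$$\psi_{j,k}=\phi_{j,k}-g*\phi_{j,k},\qquad V(v)=\exp\min\{|v|,\ \Omega(L|v|)\}.$$

The minimum of two profiles is a profile, so $1\le V(v+v')\le V(v)V(v')$. The next two lemmas are proved in Appendix A.

**Lemma 11. [Leakage and noise]** *The kernel $g$ is even and rapidly decreasing, and $\hat g$ vanishes outside $B(0,1)$. For all $j,k,v$,*

$$\|\psi_{j,k}\|_{C^q(W_{j+v}^+)}\le C'L^de^{-m}\,\frac{e^{-\sqrt{|v|_\infty}}}{V(v)},\qquad\Big|\int g*\phi_{j,k}\,dn\Big|\le C\,\nu(Lj).$$

**Lemma 12. [Stability in one window]** *If $u$ is the difference of two members of $\mathcal Y_j$, then*

$$\|u\|_*\le C'f_0^d\,A_{f_0}(\Lambda_0)\max_{|k|\le f_0}\Big|\int E_{j,k}\,du\Big|.$$

**One pass.** Extend the pieces $x_j$ periodically to all $j\in\mathbb Z^d$. Let $e_j^{(p)}=\|x_j-\chi_jx\|_*$ after $p$ passes. Initially $e_j^{(0)}\le D$.

Suppose that each $z_j[k]$ is computed to within $\zeta$, and that each fit is within $\zeta$ of its infimum. Here $\zeta=c\eta D$ for a small constant $c$. We check at the end that this accuracy is affordable.

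By Poisson summation and (3), the second term of $z_j[k]$ equals $\int g*\phi_{j,k}\,d(x+n-\tilde x)$. Therefore

$$z_j[k]=\int E_{j,k}\,d(\chi_jx)+\int g*\phi_{j,k}\,dn+\int\psi_{j,k}\,d(\tilde x-x).\tag{10}$$

Now write $\tilde x-x=\sum_v(x_{j+v}-\chi_{j+v}x)$. By (9) and Lemma 11, the computed $z_j[k]$ differs from the first term of (10) by at most

$$R_j=C\nu(Lj)+\zeta+C'L^de^{-m}\sum_v\frac{e^{-\sqrt{|v|_\infty}}}{V(v)}\,e_{j+v}^{(p)}.$$

The measure $\chi_jx$ is $(r,\Lambda)$-regular and supported in $W_j$, so it belongs to $\mathcal Y_j$. Its misfit in Step 2(b) is at most $R_j$. The new $x_j$ thus has misfit at most $R_j+\zeta$, and

$$\max_k\Big|\int E_{j,k}\,d(x_j-\chi_jx)\Big|\le2R_j+\zeta.$$

Lemma 12 now gives

$$e_j^{(p+1)}\le C_1\big(\nu(Lj)+\zeta\big)+\sum_v\kappa(v)\,e_{j+v}^{(p)},\tag{11}$$

where $\kappa(v)=C'f_0^dA_{f_0}(\Lambda_0)L^de^{-m}e^{-\sqrt{|v|_\infty}}/V(v)$. We have $L\le f_0$ and $m\ge\gamma f_0/(5d)-1$. Hence, for a constant $C_0$ independent of $f_0$,

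$$\sum_v\kappa(v)V(v)\le C_0\,f_0^{2d}A_{f_0}(\Lambda_0)\,e^{-\gamma f_0/(5d)}\le\tfrac12.\tag{12}$$

This defines $C_0$, and the last inequality is Criterion 2.

**Iteration.** Let $\bar\nu_j=\sup_v\nu(L(j+v))/V(v)$. Submultiplicativity of $V$ gives $\bar\nu_{j+v}\le V(v)\bar\nu_j$.

Admissibility gives $\Omega(u)/u\le\int_u^\infty\Omega(w)w^{-2}dw\to0$ as $u\to\infty$. So $\Omega(L|v|)-|v|$ is bounded above by a constant, and $e^{\Omega(L|v|)}\le CV(v)$. Together with (4), this yields

$$\nu(Lj)\le\bar\nu_j\le C\nu(Lj).$$

We claim that

$$e_j^{(p)}\le2C_1(\bar\nu_j+\zeta)+2^{-p}D\qquad\text{for all }j,p.\tag{13}$$

This holds for $p=0$. If it holds for $p$, then (12) bounds the sum in (11) by $C_1(\bar\nu_j+\zeta)+2^{-p-1}D$. This proves it for $p+1$.

A ball $B(t,1)$ meets $O(1)$ windows, and for each of them $\nu(Lj)\le C\nu(t)$ by (4). Summing (13) over these windows gives

$$\|\tilde x-x\|_t\le C\nu(t)+C\zeta+C2^{-p}D.$$

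For small enough $c$, this proves (7) after $O(\log(1/\eta))$ passes. Each $x_j$ has $O(1)$ atoms, so $\tilde x$ has $O(1)$ atoms per unit ball.

**Cost.** As long as the earlier passes were accurate, (13) and $\nu\le D$ give $\|x_j\|_*\le CD$ and $|z_j[k]|\le CD$. We show that the next pass can then be carried out to accuracy $\zeta$. Only relative accuracy is needed, so the algorithm need not know $D$.

For Step 2(a), start from

$$\hat{\tilde x}[l]=\sum_{j\in\{0,\dots,M-1\}^d}e^{-2\pi\mathrm i\,l\cdot j/M}\int e^{-2\pi\mathrm i\,l\cdot(s-Lj)/f_C}\,dx_j(s).$$

Replace the inner exponential by its Taylor polynomial of degree $T$ in $s-Lj$. For $|l|\le f_C$, the remainder has $C^q(W_j^+)$ norm at most $C2^{-T}$. By (9), the resulting error in $\hat{\tilde x}[l]$, and hence in $z_j[k]$, is at most $CM^d2^{-T}D$. So $T=O(\log(f_C/\eta))$ suffices. Each of the $O(T^d)$ monomials requires one FFT of size $M^d$.

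Next, $\hat\phi_{j,k}(-l/f_C)=e^{2\pi\mathrm i\,l\cdot j/M}\hat\phi_{0,k}(-l/f_C)$, and $\hat\phi_{0,k}$ is an explicit product of sinc functions. For each of the $O(1)$ values of $k$, folding $l$ modulo $M$ and applying one FFT gives the sums over $l$ for all $j$. The term $\int\phi_{j,k}\,d\tilde x$ involves $O(1)$ atoms. In total, Step 2(a) costs $O(T^df_C^d\log f_C)$.

For Step 2(b), enumerate the $O(1)$ choices of $r$ sparse families. Describe each atom by the real and imaginary parts of its amplitude and by the numbers

$$\tan\big(\pi\beta(s_a-Lj_a)/f_0\big)\in[-1,1],\qquad a=1,\dots,d.$$

In these variables a tile is a box, and $E_{j,k}$ is a rational function without real poles. The statement that the misfit is at most a given number is therefore a system of polynomial inequalities. The number of variables, the number of inequalities and the degrees are all bounded.

Cylindrical algebraic decomposition decides such a system, and finds a solution if there is one, in $O(1)$ operations [2, Chapter 11]. The zero measure has misfit $\max_k|z_j[k]|\le CD$, so bisection reaches accuracy $\zeta$ in $O(\log(1/\eta))$ steps. Summing over the windows and the passes gives the stated running time. ∎

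### 6.2 Proof of Theorem 5 (Phase II)

The functions $\varphi_1(s)$, $\varphi_1(2s)$, $\varphi_2(s)$ and $\delta^{-1}s_a\varphi_2(s)$ are supported in the unit ball and have $C^q$ norm at most $C\delta^{-q}$. By Theorem 3 and (4), there is a constant $C_4$ with the following property. If one of these functions is centered within distance one of $t$, its integrals against $\tilde x$ and $x$ differ by at most $C_4\varepsilon(t)$. Set $C_2=2C_4$.

Let impulse $i$ be visible, and write $\theta=C_4\varepsilon(\tau[i])<|\alpha[i]|/2$. The integral of $\varphi_1(2(s-\tau[i]))$ against $x$ is $\alpha[i]$, so its integral against $\tilde x$ is nonzero. Hence some candidate $u_0$ lies within $\rho$ of $\tau[i]$. Its score is at least $|\alpha[i]|-\theta>\theta$.

Let $u$ be the pick that deletes $u_0$. It lies within $6\rho$ of $\tau[i]$, and its score also exceeds $\theta$. So $x$ has an impulse within $2\rho$ of $u$. That impulse is within $8\rho<\delta$ of $\tau[i]$, and must be impulse $i$ itself.

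It follows that $\varphi_2(\cdot-u)$ equals one at $\tau[i]$ and vanishes at all other impulses. Therefore

$$|\tilde\alpha-\alpha[i]|\le\theta,\qquad\Big|\int(s-u)\varphi_2(s-u)\,d\tilde x-\alpha[i](\tau[i]-u)\Big|\le\sqrt d\,\delta\theta.$$

Since $|\tilde\alpha|\ge|\alpha[i]|/2$ and $|\tau[i]-u|\le\delta$, the quotient in Step 2(c) is within $2(\sqrt d+1)\delta\theta/|\alpha[i]|$ of $\tau[i]-u$. Taking the real part and projecting cannot increase this distance. This proves (8). Distinct visible impulses receive distinct picks, because $4\rho<\delta$.

Any two picks are more than $5\rho$ apart. A pick that is not assigned to a visible impulse is therefore more than $3\rho$ from all visible impulses. Its ball of radius $3\rho$ contains at most one impulse, which is not visible. With (4), this gives $|\tilde\alpha|\le C\varepsilon(\tilde\tau)$.

There are $O(f_C^d)$ candidates, and each integral and each deletion involves $O(1)$ of them. The cost is dominated by sorting the scores. ∎

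## A Toolbox

**Proof of Lemma 11.** The function $\operatorname{sinc}(bu)$ is the inverse transform of the uniform probability measure on $[-b/(2\pi),b/(2\pi)]$. Each bracket in (6) is therefore the inverse transform of a probability measure on a centered interval of half-width at most

$$\frac e{2\pi}\Big(\frac mL+\sum_{p\ge p_0}2^{-p}b_p\Big)\le\frac\gamma d.$$

So $\hat g$ is the indicator of $B(0,1-\gamma)$ convolved with a probability measure on $B(0,\gamma)$. It takes values in $[0,1]$ and vanishes outside $B(0,1)$. It equals one on the ball of radius $1-2\gamma=\beta+2\gamma$.

Suppose that $2^p\le|s_a|<2^{p+1}$ with $p\ge p_0$. The factor with index $p$ then has modulus at most $e^{-b_p}\le e^{-\Omega_1(|s_a|)}$. If $|s_a|\ge L$, the first factor in the bracket has modulus at most $e^{-m}$. Applying this to the largest coordinate gives

$$|g(s)|\le C'e^{-\Omega_1(|s|_\infty)}\ \text{ for all }s,\qquad|g(s)|\le C'e^{-m}e^{-\Omega_1(|s|_\infty)}\ \text{ if }|s|_\infty\ge L.\tag{14}$$

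*Nearby windows.* We have $|\hat\psi_{j,k}(\xi)|=(1-\hat g(\xi))\,|\hat\chi(\omega)|$, where $\omega=\xi+\beta k/f_0$. This vanishes unless $|\omega|\ge2\gamma$. For such $\omega$,

$$|\hat\chi(\omega)|\le L^d\Big(\frac m{\pi L|\omega|_\infty}\Big)^m\le L^d\Big(\frac\gamma{\pi|\omega|}\Big)^m\le L^de^{-m}\Big(\frac{2\gamma}{|\omega|}\Big)^{q+d+1}.$$

Fourier inversion gives $\|\psi_{j,k}\|_{C^q(\mathbb R^d)}\le C'L^de^{-m}$. This proves the leakage bound for $|v|_\infty<6$, where $V(v)\le e^{6\sqrt d}$.

*Distant windows.* Let $|v|_\infty\ge6$. On $W_{j+v}^+$ we have $\psi_{j,k}=-g*\phi_{j,k}$. The derivatives of $\chi$ of order $a\le q$ are bounded by $(2m/L)^a\le1$, so $\|\phi_{j,k}\|_{C^q}\le C'$. Points of $W_j$ and $W_{j+v}^+$ differ by at least $L|v|_\infty/2\ge L$ in the maximum norm. By (14),

$$\|\psi_{j,k}\|_{C^q(W_{j+v}^+)}\le C'L^de^{-m}e^{-\Omega_1(L|v|_\infty/2)}.$$

Subadditivity and $L\ge2$ give $\Omega_1(L|v|_\infty/2)\ge\Omega(L|v|)+\sqrt{|v|_\infty}$. This proves the leakage bound in the remaining case.

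*Noise.* By (14) and the subadditivity of $\Omega_1$,

$$|g*\phi_{j,k}(s)|\le C\,e^{-\Omega(|s-Lj|)}\,e^{-\sqrt{|s-Lj|_\infty}}.$$

Sum this over all lifts to $\mathbb R^d$ of a point $s\in\mathbb T_{f_C}$. The first exponential is at most $e^{-\Omega(\operatorname{dist}(s,Lj))}$ for every lift, and the second has a bounded sum. Integrating against $|n|$ gives $C\nu(Lj)$. ∎

**Proof of Lemma 12.** The map $s\mapsto\beta(s-Lj)$ sends $W_j$ into $[-f_0/4,f_0/4]^d$. On that cube, distances in $\mathbb T_{f_0}$ agree with Euclidean distances. Since $\beta\Lambda_1=\Lambda_0$, the image $u'$ of $u$ is a difference of two $(r,\Lambda_0)$-regular measures on $\mathbb T_{f_0}$. Its Fourier coefficients are $\int E_{j,k}\,du$.

Let $\|\phi\|_{C^q}\le1$. The function $\phi(Lj+\cdot/\beta)$ has $C^q$ norm at most $\beta^{-q}$. A smooth partition of unity writes it, on the cube, as a sum of at most $C'f_0^d$ functions. Each is supported in a unit ball and has $C^q$ norm at most $C'$. Applying (5) to each of them proves the lemma. ∎

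## B Proof of Proposition 1

Here we rescale $\mathbb T_f$ to the unit torus. Separations become $\Lambda/f$, and the test functions defining $\|\cdot\|_t$ have $C^q$ norm at most $f^q$.

**Upper bound.** Let $\Lambda>2r\mu_d/\pi$, and put $\sigma=\Lambda/f$ and $F=f/(2r)-1$. For large $f$, the ratio $\mu_d/(\pi\sigma F)$ is at most a constant smaller than one.

Let $S$ be a $\sigma$-separated set. Let $H$ be the first Dirichlet eigenfunction of $B(0,\sigma/2)$, with unit $L_2$ norm and extended by zero. Given coefficients $(c_s)$, put $U=\sum_{s\in S}c_sH(\cdot-s)$. The summands have essentially disjoint supports, so

$$\|U\|_2^2=\sum_s|c_s|^2,\qquad\|\nabla U\|_2=\frac{2\mu_d}\sigma\,\|U\|_2.$$

By Parseval, the frequencies $|l|>F$ carry at most a fraction $(\mu_d/(\pi\sigma F))^2$ of the energy of $U$. Since $|\hat H[l]|\le1$, we obtain

$$\sum_{|l|\le F}\Big|\sum_sc_se^{-2\pi\mathrm i\,l\cdot s}\Big|^2\ge c\sum_s|c_s|^2.$$

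By duality, each $s\in S$ has a trigonometric polynomial $\ell_s$ with frequencies $|l|\le F$ that equals one at $s$ and zero on the rest of $S$. Its coefficients have Euclidean norm at most $C$, so their absolute values sum to at most $Cf^{d/2}$. Also, $|S|\le Cf^d$.

We claim that, if $h$ is supported on a union of $p\le2r$ sets that are each $\sigma$-separated, then

$$\Big|\int\phi\,dh\Big|\le(Cf^{2d})^p\,\|\phi\|_{C^{p-1}}\max_{|l|\le p(F+1)}|\hat h[l]|.\tag{15}$$

For $p=1$, this follows from $\int\phi\,dh=\sum_s\phi(s)\int\ell_s\,dh$.

For $p>1$, let $S$ be one of the sets. For $s\in S$, write

$$\phi(t)-\phi(s)=\sum_{a=1}^d\big(e^{2\pi\mathrm i(t_a-s_a)}-1\big)\,\phi_{s,a}(t),\qquad\|\phi_{s,a}\|_{C^{p-2}}\le C\|\phi\|_{C^{p-1}}.$$

To obtain this, change the coordinates of $t$ to those of $s$ one at a time. The $a$th difference vanishes when $t_a=s_a$. The exponential factor has a simple zero there and no other, so dividing by it costs one derivative. Consequently,

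$$\phi=\sum_s\phi(s)\,\ell_s+\phi\cdot\Big[1-\sum_s\ell_s\Big]+\sum_{s,a}\phi_{s,a}\cdot\Big[\ell_s\,\big(e^{2\pi\mathrm i(t_a-s_a)}-1\big)\Big].$$

The first sum is handled as for $p=1$. Each bracket is a trigonometric polynomial $w$ that vanishes on $S$ and has frequencies $|l|\le F+1$. The absolute values of the coefficients of all the brackets together sum to at most $Cf^{2d}$.

The measure $wh$ is supported on the other $p-1$ sets. Its Fourier coefficients up to $(p-1)(F+1)$ are convolutions of the coefficients of $w$ with those of $h$ up to $p(F+1)$. Applying the induction hypothesis to each $wh$ proves (15).

Taking $h=x-x'$ and $p=2r$ shows that $A_f(\Lambda)\le f^C$ for large $f$. Hence $\Lambda_*\le2r\mu_d/\pi$. For $d=1$ we have $\mu_1=\pi/2$, and this bound equals $r$.

**Lower bound.** Let $\Lambda<r$, and now put $\sigma=\Lambda/(2rf)$. Place the measure

$$h=2^{-f}\sum_{i=0}^f(-1)^i\binom fi\,\delta_{i\sigma}$$

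on the first coordinate axis. It occupies an arc shorter than $1/2$. Each residue class of $i$ modulo $2r$ is $\Lambda/f$-separated, so $h$ is a difference of two regular measures. For $|l|\le f$,

$$|\hat h[l]|=|\sin(\pi\sigma l_1)|^f\le\sin\big(\pi\Lambda/(2r)\big)^f.$$

Some atom of $h$ has modulus at least $1/(f+1)$. A bump that isolates it gives $\|h\|_t\ge c/f$. So $A_f(\Lambda)$ grows at least exponentially, and $\Lambda_*\ge r$.

**Estimators.** Let $\Lambda<\Lambda_*$. By definition, there is $c>0$ with $A_f(\Lambda)>e^{2cf}$ for all large $f$. Hence there are regular $x,x'$ and a point $t$ with $\|x-x'\|_t=1$ and $|\hat x[l]-\hat x'[l]|\le e^{-2cf}$ for $|l|\le f$.

Let $n$ be the trigonometric polynomial with these differences as coefficients. Its total variation is at most $Cf^de^{-2cf}\le e^{-cf}$ for large $f$. The pairs $(x,0)$ and $(x',n)$ produce the same data. By the triangle inequality, any estimator errs by at least $1/2$ on one of them. ∎

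## C Proof of Proposition 4

It suffices to treat $d=1$, since the resulting measure can be placed on a coordinate axis. Work on $[0,1)$, write $f=f_C$, and set

$$w(t)=e^{-\Omega(f\operatorname{dist}(t,0))},\qquad J=\int_1^{f/4}\frac{\Omega(u)}{u^2}\,du.$$

Let $\phi$ be a trigonometric polynomial of degree at most $f$ with $|\phi|\le w$. Define an algebraic polynomial $P$ of degree at most $2f$ by $P(e^{2\pi\mathrm it})=e^{2\pi\mathrm ift}\phi(t)$.

Put $\varrho=1-1/f$. For $1/f\le|v|\le1/4$, the Poisson kernel satisfies

$$\frac{1-\varrho^2}{(1-\varrho)^2+4\varrho\sin^2(\pi v)}\ge\frac1{41fv^2}.$$

For any $t$ and $0\le v\le1/4$, one of the points $t\pm v$ is at distance at least $v$ from zero. The function $\log|P|$ is subharmonic, and it is nonpositive on the unit circle. Therefore

$$\log|P(\varrho e^{2\pi\mathrm it})|\le-\int_{1/f}^{1/4}\frac{\Omega(fv)}{41fv^2}\,dv=-\frac J{41}.$$

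The maximum principle for $P(z)/z^{2f}$ on $|z|\ge\varrho$ now gives

$$|\phi(0)|=|P(1)|\le\varrho^{-2f}e^{-J/41}\le16\,e^{-J/41}.$$

Thus the functional $\phi/w\mapsto\phi(0)$ has norm at most $16e^{-J/41}$ on a subspace of the continuous functions. By the Hahn–Banach and Riesz theorems, it is represented by a measure $\mu$ of at most that total variation. The measure $n=\mu/w$ has the same Fourier coefficients as $\delta_0$ up to frequency $f$, and

$$\nu(0)=\int w\,d|n|\le16\,e^{-J/41}.$$

These data arise both from the signal $\delta_0$ without noise and from the zero signal with noise $n$. Suppose that (7) holds for both, and let $\eta\to0$. The triangle inequality gives $\|\delta_0\|_0\le16Ce^{-J/41}$. The left side is a positive constant. If $\Omega$ is not admissible, the right side tends to zero as $f\to\infty$, a contradiction. ∎
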